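# Short proofs of consistency and corrected asymptotic normality for the spline M-estimator of a functional mean

Claude

*Autonomous unpublished manuscript*

**Abstract** Lima, Cao and Billor (2019) stated a convergence rate and a pointwise normal limit for the B-spline M-estimator of the mean function. Their setting has $n$ independent curves on a common grid of $N$ points and a convex loss with bounded continuous score. We give short proofs based on the monotonicity of the score at each grid point. Under their assumptions, the consistency theorem follows, with a sharper rate, from a variance calculation and one convexity inequality. The normality theorem is false as stated: its condition $N\ll n^{(2p-1)/(2p+1)}$, where $p$ is the spline order, does not make the bias negligible. We prove it, with the other assumptions unchanged, when $N=O(n^{(2p-1)/(2p+3)})$. If $p\ge5$ and the score is not Lipschitz, we also require $N=O((n/\log n)^{2/3})$. Examples show that neither exponent can be increased.

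**Keywords** Functional data analysis · Robust statistics · Spline smoothing · M-estimator · Bahadur representation

## 1 Introduction

Samples of curves often contain a few atypical members, and these can distort least-squares estimators of the mean function such as that of Cao et al. (2012). Lima et al. (2019) therefore fitted B-splines with a convex robust loss. They stated two theorems for the resulting M-estimator, one on consistency and one on asymptotic normality, and used the asymptotic variance to construct confidence bands.

Several related estimators have been studied since. Kalogridis and Van Aelst (2023) showed that M-type smoothing splines attain the parametric rate on sufficiently dense grids. Kalogridis et al. (2026) extended this to multidimensional domains, using reproducing kernels and empirical process theory. For independent scalar responses, Cattaneo et al. (2024) obtained uniform Bahadur representations of partitioning-based M-estimators. The closest later work is Kalogridis (2025), which treats penalized B-spline M-estimators under a random design and allows a zero penalty. Its proof splits the objective function into four terms and bounds each uniformly over a ball or sphere in the spline space. The nonlinear term needs an empirical process argument.

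The difficulty in such a proof is uniformity over a space of growing dimension. On a common grid it can be avoided. The data enter the estimating equations only through $N$ non-decreasing functions of one real variable, one for each grid point. Once each of these is controlled separately, the estimator can be located by deterministic inequalities.

This paper makes two contributions. First, we prove the consistency theorem of Lima et al. (2019) in a stronger form using only second moments, with no covering number or exponential inequality. Second, we show that their normality theorem is false as stated, and give a short proof of it after lowering the exponent in its growth condition on $N$ as little as possible. The proofs of the two theorems rely only on three textbook facts about B-splines, Bernstein's inequality and Lindeberg's theorem. The original proofs are in an online supplement, which we have not consulted, and no result of that paper is used.

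The individual devices are known. Shrinking a convex M-estimator toward its target appears in van de Geer (2002), and our dyadic grid is a one-dimensional form of the usual peeling device. Combining a grid, monotonicity and Bernstein's inequality is the argument of Bahadur (1966). Bounds for spline projections through inverses of band matrices go back to Demko (1977), and Huang (2003) used the stability of such projections to control the bias of regression splines. What we add is the observation that the probabilistic work can be done one grid point at a time.

Section 2 gives the model and the two theorems. Section 3 presents the counterexamples, and Sect. 4 closes with a discussion. All proofs are in the Appendix.

## 2 Main results

### 2.1 Model

With $x_j=j/N$, we observe

$$Y_{ij}=m(x_j)+e_{ij},\qquad 1\le i\le n,\quad 1\le j\le N. \tag{1}$$

The vectors $\boldsymbol e_i=(e_{i1},\dots,e_{iN})^{\mathrm T}$ are independent. They need not be identically distributed, and the dependence within a curve is arbitrary.

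### 2.2 B-spline smoothed M-estimator

Fix an integer $p\ge2$. Let $N_m$ be the number of interior knots, put $K=N_m+1$, and take the knots $t_J=J/K$, $0\le J\le K$, with each endpoint repeated $p$ times. Let $\mathcal H$ be the space of $p-2$ times continuously differentiable functions on $[0,1]$ that are polynomials of degree at most $p-1$ between knots. Write $\boldsymbol B=(B_{1-p},\dots,B_{N_m})^{\mathrm T}$ for its B-spline basis. The estimator is any measurable choice of

$$\hat m\in\underset{g\in\mathcal H}{\arg\min}\ \sum_{i=1}^n\sum_{j=1}^N\rho\{Y_{ij}-g(x_j)\}. \tag{2}$$

Uniqueness is not needed.

### 2.3 Asymptotic properties

We write $\|\cdot\|_2$ for the $L^2[0,1]$, Euclidean or spectral norm, and $\|\cdot\|_\infty$ for the supremum norm. The notation $a_n\ll b_n$ means $a_n/b_n\to0$, and $a_n\asymp b_n$ means that the ratio stays between two positive constants. The positive constants $c$ and $C$ may change from line to line and do not depend on $n,i,j$ or $x$. The assumptions are those of Lima et al. (2019), with $u_0>0$ a constant.

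- **(A1)** $(n/N)^{1/2}\log^{1/2}n\ll N_m\ll\min(n^{1/3},n/N)$ and $N_m\log N_m\ll N$.
- **(A2)** $m$ has a Hölder continuous derivative of order $p$.
- **(A3)** $\rho$ is convex, and $\psi=\rho'$ is continuous, non-decreasing and bounded.
- **(A4)** $\mathbb E\psi(e_{ij})=0$.
- **(A5)** $|\mathbb E\psi(e_{ij}+u)-\delta_ju|\le Cu^2$ for $|u|\le u_0$, where $\delta_j=\delta(x_j)$ and $c\le\delta(\cdot)\le C$.
- **(A6)** $\mathbb E\{\psi(e_{ij}+u)-\psi(e_{ij})\}^2\le C|u|$ for $|u|\le u_0$.
- **(A7)** All eigenvalues of the matrices $\mathbb G_i=\big(\mathbb E\psi(e_{ij})\psi(e_{ik})\big)_{j,k=1}^N$ are at least a constant $\lambda_0>0$.

The original (A6) also bounds the increments of $\psi$, which (A3) already does. Assumption (A1) implies $K\to\infty$, $K\ll\min(n,N)$ and $N\ll n/\log n$. No smoothness of the error paths is assumed. Indeed, continuous paths would give $\mathbb E\{\psi(e_{i1})-\psi(e_{i2})\}^2\to0$, contrary to (A7).

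#### 2.3.1 Asymptotic consistency

**Theorem 1** (Asymptotic consistency) *Assume (A2)–(A6), $K\to\infty$ and $K\ll\min(n,N)$. Then $\|\hat m-m\|_\infty=o_P(1)$ and*

$$\|\hat m-m\|_2^2=O_P\big(n^{-1}+N_m^{-2p}\big). \tag{3}$$

*Remark 1* Theorem 1 of Lima et al. (2019) gives the rate $O_P(n^{-1}N_m+N_m^{-2p})$ under (A1)–(A6), so it is contained in (3). When $N_m\ge cn^{1/(2p)}$, the rate in (3) is $n^{-1}$, in agreement with the results for penalized estimators cited above.

#### 2.3.2 Asymptotic normality

Let $\mathbb B$ be the matrix with rows $\boldsymbol B(x_j)^{\mathrm T}$, let $\mathbb W_n=nN^{-1}\sum_j\delta_j\boldsymbol B(x_j)\boldsymbol B(x_j)^{\mathrm T}$, and put

$$D_n(x)=\boldsymbol B(x)^{\mathrm T}\mathbb W_n^{-1}\Big(\sum_{i=1}^nN^{-2}\mathbb B^{\mathrm T}\mathbb G_i\mathbb B\Big)\mathbb W_n^{-1}\boldsymbol B(x). \tag{4}$$

Theorem 2 of Lima et al. (2019) asserts that

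$$\frac{\hat m(x)-m(x)}{\sqrt{D_n(x)}}\xrightarrow{d}N(0,1) \tag{5}$$

for every $x\in[0,1]$, under (A1)–(A7) and

$$N\ll n^{(2p-1)/(2p+1)}. \tag{6}$$

Section 3 shows that this is false. To state what does hold, define the weights and the bias

$$w_j(x)=nN^{-1}\boldsymbol B(x)^{\mathrm T}\mathbb W_n^{-1}\boldsymbol B(x_j),\qquad b_n(x)=\sum_{j=1}^Nw_j(x)\delta_jm(x_j)-m(x).$$

**Theorem 2** (Asymptotic normality) *Assume (A1)–(A7), and let $x\in[0,1]$.*

*(i) Suppose that*

$$N=O\big(n^{(2p-1)/(2p+3)}\big). \tag{7}$$

*If $p\ge5$ and $\psi$ is not Lipschitz, suppose also that*

$$N=O\big((n/\log n)^{2/3}\big). \tag{8}$$

*Then (5) holds.*

*(ii) Suppose instead that (6) holds, and that either $\psi$ is Lipschitz or $\liminf nD_n(x)>0$. Then*

$$\frac{\hat m(x)-m(x)-b_n(x)}{\sqrt{D_n(x)}}\xrightarrow{d}N(0,1).$$

*In this case (5) holds if and only if $b_n(x)^2\ll D_n(x)$.*

*Remark 2* For linear, quadratic and cubic splines, and for the Huber loss with splines of any order, it is enough to replace $2p+1$ by $2p+3$ in (6). For the Huber loss, part (ii) identifies exactly when the original assertion is true.

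*Remark 3* The proof shows that (A1)–(A7) alone give

$$\|b_n\|_\infty\le CK^{-p},\qquad \frac{cK}{nN}\le D_n(x)\le\frac Cn, \tag{9}$$

and that $D_n(x)\asymp K/(nN)$ if the norms $\|\mathbb G_i\|_2$ are bounded. Conditions (A1) and (6) make $K^{-2p}$ negligible relative to $K/n$. By (9), however, the variance is always of smaller order than $K/n$.

## 3 Examples

In this section $N\asymp n^a$ and $K\asymp n^\nu$. Then (A1) holds whenever $(1-a)/2<\nu<\min(1/3,\,1-a,\,a)$.

### 3.1 A polynomial mean function

**Proposition 1** *Assume (A1)–(A7) with $m(x)=x^p$. If $K^{2p}\sup_xD_n(x)\to0$, then (5) fails for almost every $x\in[0,1]$.*

First choose

$$\frac1{2p+1}<\nu<\frac1{2p},\qquad 1-2\nu<a<\frac{2p-1}{2p+1}.$$

For cubic splines, $\nu=0.12$ and $a=0.77$ will do. Both (A1) and (6) hold, and (9) gives $K^{2p}D_n(x)\le Cn^{2p\nu-1}\to0$. Thus (5) fails for every loss and every error law satisfying (A3)–(A7).

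Next take the Huber loss and independent $N(0,1)$ errors. These satisfy (A3)–(A7), and $D_n(x)\asymp K/(nN)$. Choose

$$\nu=\frac2{2p+3},\qquad\frac{2p-1}{2p+3}<a<\frac{2p-1}{2p+1}.$$

Again (A1) and (6) hold, and $K^{2p}D_n(x)\asymp n^{(2p-1)/(2p+3)-a}\to0$. Hence the exponent in (7) cannot be increased.

### 3.2 A non-Lipschitz score function

When $\psi$ is close to the sign function, the linearization error can be nearly as large as $n^{-3/4}$, the order familiar from sample quantiles (Kiefer 1967). It can then exceed $\sqrt{D_n(x)}$ even when there is no bias.

**Proposition 2** *For every $p\ge2$ and $2/3<a<1$, there are a loss and a model with i.i.d. curves, $m\equiv0$ and $N\asymp n^a$, such that (A1)–(A7) hold and (5) fails at $x=0$.*

Hence the exponent in (8) cannot be increased either.

## 4 Discussion

On a common grid, the asymptotics of the spline M-estimator reduce to those of $N$ scalar monotone functions. This proves the consistency theorem of Lima et al. (2019) in full. It also shows that the critical growth exponent of $N$ for (5), over all models satisfying (A1)–(A7), is

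$$\min\Big\{\frac{2p-1}{2p+3},\ \frac23\Big\}.$$

We do not claim that the logarithm in (8) is necessary. The method uses the $n$ replicates at each grid point, so it does not cover the random designs of Kalogridis (2025). We have not studied the coverage of the pseudo-data confidence bands of Lima et al. (2019).

## Appendix: Proofs

### A.1 Preliminaries

Throughout, $n$ is large. For $v\in\mathbb R^N$ put $\|v\|_N^2=N^{-1}\sum_jv_j^2$. For a function $g$ write $g_j=g(x_j)$ and define $\|g\|_N$ accordingly. We use three standard facts (de Boor 2001, Chaps. IX and XII; DeVore and Lorentz 1993, Chap. 5).

- **(B1)** The $B_J$ are non-negative and sum to one. Each $B_J$ vanishes outside $[t_J,t_{J+p}]$, and at most $p$ of them are non-zero at any point.
- **(B2)** Under (A2), some $s\in\mathcal H$ satisfies $\|m-s\|_\infty\le CK^{-p}$.
- **(B3)** $K\|g\|_2^2\asymp\|\boldsymbol\beta\|_2^2$, uniformly over $g=\boldsymbol\beta^{\mathrm T}\boldsymbol B\in\mathcal H$.

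Equivalence of norms for polynomials, applied on each knot interval, gives $\|g'\|_2\le CK\|g\|_2$ on $\mathcal H$. Therefore

$$\big|\|g\|_N^2-\|g\|_2^2\big|\le N^{-1}\int_0^1|(g^2)'|\le CKN^{-1}\|g\|_2^2 .$$

Since $K\ll N$, this and (B1), (B3) give

$$\|g\|_N\asymp\|g\|_2,\qquad\|g\|_\infty\le\|\boldsymbol\beta\|_2\le CK^{1/2}\|g\|_N,\qquad g\in\mathcal H. \tag{10}$$

By (A5), $\psi$ takes both signs, so $\rho(y)\to\infty$ as $|y|\to\infty$. With (10), this shows that the minimum in (2) is attained.

The non-decreasing functions mentioned in the Introduction, and their centered versions, are

$$S_j(u)=\frac1n\sum_{i=1}^n\psi(e_{ij}+u),\qquad Z_j(u)=S_j(u)-\mathbb ES_j(u).$$

### A.2 Proof of Theorem 1

*Step 1: one grid point.* By (A5), we may decrease $u_0$ so that $c\le\mathbb ES_j(v)/v\le C$ for $0<|v|\le u_0$. Let $\mathcal V=\{\pm2^{-k}u_0:k\ge0\}$ and

$$T_j=|Z_j(0)|+\sum_{v\in\mathcal V}|Z_j(v)-Z_j(0)|.$$

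Then $|Z_j|\le T_j$ on $\mathcal V\cup\{0\}$. Independence of the curves, (A3), (A6) and Minkowski's inequality give

$$(\mathbb ET_j^2)^{1/2}\le Cn^{-1/2}\Big(1+\sum_{k\ge0}2^{-k/2}\Big),$$

so $\|T\|_N=O_P(n^{-1/2})$.

For $0<u\le u_0$, choose $v$ with $v,2v\in\mathcal V$ and $v<u\le2v$. By monotonicity,

$$cu/2-T_j\le S_j(v)\le S_j(u)\le S_j(2v)\le2Cu+T_j .$$

The same bounds hold for $-S_j(-u)$. After renaming the constants, for every $j$ and $|u|\le u_0$,

$$|S_j(u)-\gamma u|\le T_j\quad\text{for some }\gamma=\gamma_j(u)\in[c,C]. \tag{11}$$

*Step 2: convexity.* Take $s$ from (B2) and put $d=m-s$, so that $\|d\|_\infty\le u_0/2$. Let $g=t(s-\hat m)$, where $t$ is the largest number in $(0,1]$ for which $\|g\|_\infty\le u_0/2$.

The objective in (2), evaluated at $s-z(s-\hat m)$, is convex in $z$ and minimal at $z=1$. Its derivative at $z=t$ is therefore non-positive. With (11) and the Cauchy–Schwarz inequality, this gives

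$$0\ge\frac1N\sum_jg_jS_j(d_j+g_j)\ge c\|g\|_N^2-\big(C\|d\|_\infty+\|T\|_N\big)\|g\|_N .$$

Hence $\|g\|_N=O_P(K^{-p}+n^{-1/2})$. By (10), $\|g\|_2$ satisfies the same bound, and

$$\|g\|_\infty=O_P\big\{K^{1/2-p}+(K/n)^{1/2}\big\}=o_P(1).$$

Since $t<1$ forces $\|g\|_\infty=u_0/2$, we have $t=1$ with probability tending to one. On that event $m-\hat m=d+g$, and both claims follow. ∎

### A.3 Proof of Theorem 2

Put $\ell=(\log n)/n$ and $R_j(u)=S_j(u)-S_j(0)-\delta_ju$. Let $\kappa=2$ if $\psi$ is Lipschitz and $\kappa=1$ otherwise, so that (A6) holds with $|u|^\kappa$ on the right. Both lemmas assume (A1)–(A6).

**Lemma 1** *Uniformly in $x$,*

$$\sum_jw_j(x)\delta_jg_j=g(x)\ \ (g\in\mathcal H),\qquad\sum_jw_j(x)^2\asymp\frac KN,\qquad\sum_j|w_j(x)|\le C, \tag{12}$$

*and $\max_j|w_j(x)|\le CK/N$.*

*Proof* The identity is immediate from the definition of $\mathbb W_n$. By (B3) and (10), the eigenvalues of $\mathbb A=K\mathbb W_n/n$ lie in a fixed interval $[c,\Lambda]$. We have

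$$w_j(x)=\frac KN\boldsymbol B(x)^{\mathrm T}\mathbb A^{-1}\boldsymbol B(x_j),\qquad\sum_j\delta_jw_j(x)^2=\frac KN\boldsymbol B(x)^{\mathrm T}\mathbb A^{-1}\boldsymbol B(x).$$

As $1/p\le\|\boldsymbol B(x)\|_2^2\le1$, the claims about the maximum and the sum of squares follow.

Now write $\mathbb A^{-1}=\Lambda^{-1}\sum_{k\ge0}(\mathbb I-\mathbb A/\Lambda)^k$. By (B1), $\mathbb A$ is banded, so each row of the $k$-th power has at most $2kp+1$ non-zero entries. Each entry is at most $(1-c/\Lambda)^k$ in absolute value. The absolute row sums of $\mathbb A^{-1}$ are therefore bounded. Since $\sum_JB_J(x)=1$ and $\sum_jB_J(x_j)\le pN/K+1$, we obtain $\sum_j|w_j(x)|\le C$. ∎

**Lemma 2** *With probability tending to one, for all $j$ and all $|u|\le u_0$,*

$$|S_j(0)|\le C\ell^{1/2},\qquad|R_j(u)|\le C\big\{u^2+(\ell|u|^\kappa)^{1/2}+\ell\big\}. \tag{13}$$

*Proof* By Bernstein's inequality, an average of $n$ independent, uniformly bounded variables with variances at most $v$ is within $C\{(v\ell)^{1/2}+\ell\}$ of its mean, except with probability at most $2n^{-4}$. Apply this to $S_j(0)$ and to $S_j(u)-S_j(0)$, for all $j$ and all $u=ku_0/n$ with integer $|k|\le n$. There are $O(n^2)$ such averages, so a union bound, (A4) and (A5) give (13) at these points.

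If $u$ lies between adjacent points $u'<u''$, monotonicity gives $R_j(u')-C/n\le R_j(u)\le R_j(u'')+C/n$. This extends (13) to all $u$, with a larger $C$. ∎

*Step 1: the linear term and the bias.* Let

$$L_n(x)=\sum_jw_j(x)S_j(0)=\frac1n\sum_i\xi_i,\qquad\xi_i=\sum_jw_j(x)\psi(e_{ij}).$$

The $\xi_i$ are independent and centered, and they are uniformly bounded by (12). With $\boldsymbol w=(w_j(x))_j$, definition (4) reads

$$D_n(x)=n^{-2}\sum_i\boldsymbol w^{\mathrm T}\mathbb G_i\boldsymbol w=\operatorname{Var}L_n(x).$$

The claims about $D_n$ in Remark 3 now follow from (12) and (A7). In particular, $\operatorname{Var}\sum_i\xi_i\ge cnK/N\to\infty$. As the summands are bounded, Lindeberg's theorem gives $L_n(x)/\sqrt{D_n(x)}\xrightarrow{d}N(0,1)$.

By (12), $b_n$ is unchanged when $m$ is replaced by $m-s$. Hence $\|b_n\|_\infty\le CK^{-p}$, which completes (9).

*Step 2: the expansion.* Put $\hat u_j=m(x_j)-\hat m(x_j)$. The estimating equations of (2) are $\sum_j\boldsymbol B(x_j)S_j(\hat u_j)=0$, so $\sum_jw_j(x)S_j(\hat u_j)=0$. Substitute $S_j(u)=S_j(0)+\delta_ju+R_j(u)$ and apply (12) to $g=\hat m$. This gives the exact identity

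$$\hat m(x)-m(x)=b_n(x)+L_n(x)+Q_n(x),\qquad Q_n(x)=\sum_jw_j(x)R_j(\hat u_j). \tag{14}$$

Let $\Delta=\|\hat m-m\|_\infty$ and $r_n=\|b_n\|_\infty+\ell^{1/2}$. Theorem 1 gives $\Delta=o_P(1)$. With probability tending to one, (12)–(14) therefore give $\Delta\le Cr_n+C\Delta^2$, and so $\Delta\le2Cr_n$. Inserting this in (13) yields

$$\|Q_n\|_\infty^2=O_P\big(r_n^4+\ell r_n^\kappa\big). \tag{15}$$

*Step 3: comparison of rates.* For (i), conditions (A1) and (7) give $K^{2p+1}\gg(n/N)^{p+1/2}\ge cnN$. By (9), $\|b_n\|_\infty^2\ll D_n(x)\le C/n$. Thus $r_n\asymp\ell^{1/2}$, and the bound in (15) is $O_P(\ell^{1+\kappa/2})$.

By (A1) and (9), $D_n(x)\gg\ell^{1/2}N^{-3/2}$. Hence $Q_n(x)^2=o_P\{D_n(x)\}$ provided that $N=O(\ell^{-(1+\kappa)/3})$. For $\kappa=2$ this follows from (A1). For $\kappa=1$ it is (8), which follows from (7) when $p\le4$ because $7/11<2/3$. Now (14) and Step 1 give (5).

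For (ii), conditions (A1) and (6) give $K\gg n^{1/(2p+1)}$. Thus $r_n=O(n^{-p/(2p+1)})$ and $r_n^4\ll1/(nN)\le CD_n(x)$. If $\psi$ is Lipschitz, then $\ell r_n^\kappa\le r_n^4$. If $\liminf nD_n(x)>0$, then $\ell r_n^\kappa\ll1/n\le CD_n(x)$. In both cases $Q_n(x)^2=o_P\{D_n(x)\}$, and (14) gives the stated limit. The last assertion holds because $b_n(x)$ is not random. ∎

### A.4 Proofs for the examples

These arguments are not needed for Theorems 1 and 2.

*Proof of Proposition 1* Put $F_n(x)=\min\{1,K^p|\hat m(x)-m(x)|\}$. The Borel set $X=\{x:\mathbb EF_n(x)\to0\}$ contains every point at which (5) holds.

Fix $0<\eta<1$. On each knot interval, $m-\hat m$ is a monic polynomial of degree $p$. Hence $F_n\ge\eta^p$ there, except within distance $\eta/K$ of the real parts of its $p$ roots. The exceptional sets have total length at most $2p\eta$, so

$$\int_XF_n(x)\,dx\ge\eta^p(|X|-2p\eta),$$

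where $|X|$ is the Lebesgue measure of $X$. The expectation of the left side tends to zero by dominated convergence. Thus $|X|\le2p\eta$ for every $\eta$, and $|X|=0$. ∎

*Proof of Proposition 2*

*Step 1: the model.* Choose $(1-a)/2<\nu<\min(1/6,1-a)$, a prime $N\asymp n^a$, and $K=\lceil N^{\nu/a}\rceil$. Then (A1) holds. Since $a-\nu>1/2$, there is $0<\varepsilon<1/8$ with $\{K/(nN)\}^{1/2}=O(n^{-3/4-\varepsilon})$. For a constant $0<\alpha<\varepsilon$ chosen below, let

$$\psi(y)=\operatorname{sgn}(y)\min(|y|,1)^\alpha,\qquad\mu(x)=\tfrac12\big\{1-(1-Kx)_+^{p-1}\big\}\in\mathcal H.$$

Put $e_{ij}=\sigma_{ij}U_i$, where $U_i$ is uniform on $[-2,2]$, $\sigma_{ij}=\pm1$ has mean $\mu_j$, and all these variables are independent. The grids of distinct primes meet only at $x=1$, where $\mu=1/2$, so one error process serves for all $n$.

Each $e_{ij}$ is uniform on $[-2,2]$. For $|u|,|v|\le1$ we have $\mathbb E\psi(e_{ij}+u)=u/2$, and so, by monotonicity and $|\psi|\le1$,

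$$\mathbb E\{\psi(e_{ij}+u)-\psi(e_{ij}+v)\}^2\le|u-v|. \tag{16}$$

Also $\mathbb G_i=\mathbb E\psi^2(U_1)\{\operatorname{diag}(1-\mu_j^2)+\boldsymbol\mu\boldsymbol\mu^{\mathrm T}\}$, where $\boldsymbol\mu=(\mu_j)_j$. Thus (A3)–(A7) hold with $\delta\equiv1/2$.

The weights $w_j=w_j(0)$ do not depend on $\alpha$. By (12), $\sum_jw_j=2$ and $\sum_jw_j\mu_j=0$. It follows that $D_n(0)\le CK/(nN)=O(n^{-3/2-2\varepsilon})$.

Since $\mu(x)\ge\min(Kx,1)/2$, at most $2\alpha N/K$ indices have $\mu_j<\alpha$. Lemma 1 then gives $\sum_j|w_j|(1-\mu_j^\alpha)\le C(\alpha+1-\alpha^\alpha)$. We fix $\alpha$ so small that

$$\sum_jw_j\mu_j^\alpha\ge1. \tag{17}$$

*Step 2: the dominant term.* Let $\tau=\ell^{1/2}$, $I=\{i:|U_i|\le\tau\}$ and $\theta=2n^{-1}\sum_{i\notin I}\psi(U_i)$. By (12),

$$L_n(x)-\theta\mu(x)=\frac{2\mu(x)}n\sum_{i\in I}\psi(U_i)+\frac1n\sum_{i,j}\psi(U_i)w_j(x)(\sigma_{ij}-\mu_j).$$

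The first term is $O_P\{(\tau/n)^{1/2}\}$ uniformly in $x$, by a variance bound. The second is $O_P[\{K\log n/(nN)\}^{1/2}]$ uniformly over the grid, by Hoeffding's inequality given the $U_i$. Here $b_n=0$, so (14) and (15) give

$$\max_j|\hat u_j+\theta\mu_j|=O_P(\ell^{3/4}).$$

Apply the proof of Lemma 2 to the $O(n^3)$ increments $S_j(ku_0/n)-S_j(k'u_0/n)$, with $u_0=1$ and the variance bound (16). With probability tending to one, it gives $|R_j(u)-R_j(v)|\le C\{(\ell|u-v|)^{1/2}+\ell\}$ for all $j$ and $|u|,|v|\le1$. Replacing $\hat u_j$ by $-\theta\mu_j$ in (14) therefore costs $O_P(\ell^{7/8})$. Since $\sum_jw_j\mu_j=0$ and $L_n(0)=O_P(n^{-3/4-\varepsilon})$,

$$n\hat m(0)=\sum_i\phi_i+O_P(n^{1/4-\varepsilon}),\qquad\phi_i=\sum_jw_j\{\psi(e_{ij}-\theta\mu_j)-\psi(e_{ij})\}. \tag{18}$$

*Step 3: its size.* The variable $n^{1/2}\theta$ has a non-degenerate normal limit. In probability, $|\theta|/\tau\to0$ and $|I|/(n\tau)\to1/2$. Condition on $I$ and on all variables with $i\notin I$. Then $\theta$ and the $\phi_i$ with $i\notin I$ are fixed. The $\phi_i$ with $i\in I$ are independent and uniformly bounded, with $U_i$ uniform on $[-\tau,\tau]$.

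For a sufficiently small constant $\eta>0$, on the event $0<|\theta|\le\eta\tau/2$, we have two bounds.

- If $|U_i|\le\eta|\theta|$, then (17) and the $\alpha$-Hölder continuity of $\psi$ give $|\phi_i|\ge(1-C\eta^\alpha)|\theta|^\alpha\ge\frac34|\theta|^\alpha$.
- If $|\theta|/\eta\le|U_i|\le\tau$, then the mean value theorem gives $|\phi_i|\le C\eta^{1-\alpha}|\theta|^\alpha\le\frac14|\theta|^\alpha$.

These cases have conditional probabilities $\eta|\theta|/\tau$ and at least $1/2$. Each $\phi_i$ with $i\in I$ thus has conditional variance at least $c|\theta|^{1+2\alpha}/\tau$. With probability tending to one, the conditional variance $V$ of $\sum_i\phi_i$ satisfies

$$V\ge cn|\theta|^{1+2\alpha}=cn^{1/2-\alpha}|n^{1/2}\theta|^{1+2\alpha}.$$

By the Berry–Esseen theorem, a sum of independent, uniformly bounded variables with total variance $V$ falls in a given interval of length $h$ with probability at most $C(1+h)V^{-1/2}$. Since $\alpha<\varepsilon$, it follows that $|\sum_i\phi_i|/n^{1/4-\varepsilon}\to\infty$ in probability. By (18), $|\hat m(0)|/\sqrt{D_n(0)}\to\infty$ in probability, so (5) fails. ∎
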